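# Sharp information bounds for data biased by a noisy competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Only the winner among $N$ independent draws from an unknown distribution $F$ on a standard Borel space is recorded. The draws are ranked by unobserved scores, subject to individual and common noise. The scoring mechanism and the law of $N$ are known. The pile-up model is the noiseless case on the line. When $N$ is a zero-truncated Poisson or binomial variable, we prove that this case is least favourable among all such mechanisms. The $\mathbb L^1$ distance between two parent laws is at most $\|w\|_2$ times the Fisher–Rao distance between the laws of their winners, where $w$ is the pile-up weight function, and this constant is optimal. For these counts, a weighted empirical measure estimates the mean of any function bounded by one with squared risk at most $\|w\|_2^2/n+O(n^{-2})$, uniformly in the space and the mechanism. The inequality fails for non-degenerate mixed Poisson counts of finite variance. For a fixed count $N=K\ge3$, the worst-case minimax rate is $n^{-1/K}$ up to a logarithmic factor. An adaptive density estimator is also given.

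**Keywords.** Biased data. Best-of-$K$ sampling. Information inequality. Pile-up model. Random utility.

## 1. Introduction

Many data sets contain only the winners of a competition. A photon counter keeps the first photon of each pulse, a market records the accepted offer, and the user of a generative model keeps one of several proposals. In each case one would like to recover the population that entered the competition.

Comte and Rebafka (2016) treat observations with cumulative distribution function $G=H\circ F$, for a known link $H$. Their leading example is the pile-up model $Z=\min(Y_1,\dots,Y_N)$. Here $H(u)=1-M(1-u)$, with $M$ the generating function of $N$. They remove the bias by giving the $i$-th order statistic the weight $w(i/n)$, where $w=(H^{-1})'$. The cost of the correction appears in their penalty as the factor $\|w\|_2^2$.

This construction needs the winner to be determined by a fixed ordering of the recorded variable. That fails when the first photon is selected but its wavelength is recorded. It also fails when buyers have different tastes, or when images are chosen by a noisy judge, as in the curation model of Ferbach et al. (2024). We therefore let $Y_1,Y_2,\dots$ be i.i.d. with law $F$ on a general space, and observe

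$$Z=Y_{i^*},\qquad i^*=\arg\max_{i\le N}\ r(Y_i,\xi_i,\Theta).\tag{1}$$

The function $r$ and the law of $N$ are known. The individual noises $\xi_i$, the common noise $\Theta$, the scores and $N$ are not observed. There is in general no link function, and no rank to which a weight could be attached.

The question is how much information such a mechanism can destroy. One expects hidden rankings to be worse than a known one, and for a given parameter they can be much worse (Section 5.2). Our main result is that the worst case does not deteriorate at all when $N$ is Poisson or binomial, conditioned to be positive. For every $r$ and all $F_0,F_1$, the laws $G_0,G_1$ of the winners satisfy

$$\int|dF_0-dF_1|\ \le\ \|w\|_2\cdot 2\arccos\int\sqrt{dG_0\,dG_1}.$$

The pile-up model shows that the constant cannot be lowered. For these counts, we deduce that $\|w\|_2^2/n$ is asymptotically the exact minimax risk for the hardest linear functional bounded by one, under the hardest mechanism. For $N=K\ge 3$, we obtain the rate $(\log n/n)^{1/K}$ under every mechanism, and the exponent is optimal. Neither result requires smoothness or depends on a dimension.

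The noiseless model has been studied by Rebafka et al. (2010), Comte and Rebafka (2012, 2016) and Navarro et al. (2012). Menzel and Morganti (2013) analyse the loss of the root-$n$ rate when a fixed order statistic is inverted. In the noiseless Poisson case, the local form of our inequality follows from the expression of Fisher information through the hazard rate (Efron and Johnstone, 1990). That expression relies on a single ordering.

For noisy selection, the closest work that we know is Wu and Xin (2026). They allow labelled competitors with different laws and general positive selection probabilities, and they obtain identification and limit theory under a contraction condition. Our competitors are identically distributed and follow (1), and no such condition is needed. Invertibility is only a preliminary step here, and we obtain it by a substitution argument in the spirit of Berry et al. (2013). That argument alone would give the variance constant $e^\mu\|w\|_2^2$ for Poisson counts of parameter $\mu$, and half the correct Hellinger exponent for $N=K$. The new ingredient is Lemma 6.1, which constructs one perturbation of $F$ that certifies the sharp bound for all rankings at once.

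Section 2 describes the model and Section 3 the estimators. The upper bounds are stated in Section 4. Section 5 shows by examples in what sense they are optimal. Section 6 contains the proofs.

## 2. Model and assumptions

### 2.1. Notations

The space $\mathcal X$ is standard Borel. For a finite signed measure $\nu$, we write $\nu\psi=\int\psi\,d\nu$ and $\|\nu\|=\int|d\nu|$, and $\nu_+$ is its positive part. For two probabilities we set

$$\alpha(G_0,G_1)=\arccos\int\sqrt{dG_0\,dG_1}.$$

Thus $2\alpha$ is the Fisher–Rao distance, which is equivalent to the Hellinger distance.

### 2.2. Model and assumptions

A *rule* is a measurable map $r:\mathcal X\times[0,1]^2\to\mathbb R$. In (1), the variables $\xi_i$ and $\Theta$ are uniform on $[0,1]$, and ties are broken by further uniform variables $\eta_i$. All these variables, the $Y_i$ and $N$ are independent. The data $Z_1,\dots,Z_n$ are independent copies of $Z$, with law $G$ and empirical measure $\hat G_n$.

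Throughout, $N\ge1$, $M(u)=\mathbb E[u^N]$ and $d=M'(1)<\infty$. Each result uses one of the following assumptions.

**(H1)** $a=M'(0)=\mathbb P(N=1)>0$ and $b=M''(1)<\infty$.

**(H2)** $N$ is Poisson with parameter $\mu>0$, or binomial with parameters $K\ge2$ and $0<p<1$, conditioned to be positive. Equivalently, $M'(u)$ is proportional to $e^{\mu u}$ or to $(1-p+pu)^{K-1}$.

**(H3)** $N=K$ is constant, with $K\ge3$.

Assumption (H1) is the condition of Comte and Rebafka on the link. It follows from (H2) and fails under (H3). Under (H1) we put

$$V=\|w\|_2^2=\int_0^1\frac{du}{M'(u)}.$$

In the Poisson case, $V=\big(2\sinh(\mu/2)/\mu\big)^2$.

It is convenient to allow $F$ to be a sub-probability. Each of the $N$ candidates is then absent with probability $1-\|F\|$. Consider a candidate with value $x$ and noise $\omega=(\Theta,\xi,\eta)$. Let $\beta_{x,\omega}(y)\in[0,1]$ be the conditional probability that a competitor with value $y$ beats it. Its *position* is

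$$U_F(x,\omega)=1-F\beta_{x,\omega}.$$

The winner has the law

$$\Phi(F)(dx)=W_F(x)F(dx),\qquad W_F(x)=\mathbb E\big[M'(U_F(x,\omega))\big],\tag{2}$$

whose total mass is $1-M(1-\|F\|)$. Note that $W_F$ decreases when $F$ increases.

The randomized probability integral transform gives the following property.

**(U)** Given $\Theta$, the image of $F(dx)\,d\xi\,d\eta$ under $U_F$ is Lebesgue measure on $[1-\|F\|,1]$. Up to a null set, a candidate beats exactly those of lower position.

By (U) and Jensen's inequality, every convex $\chi$ satisfies

$$\int\chi(W_F)\,dF\le\int_{1-\|F\|}^1\chi(M'(u))\,du.\tag{3}$$

Under (H1) we also have $a\le W_F\le d$ and

$$|W_{F_1}(x)-W_{F_0}(x)|\le b\,\mathbb E\big|(F_1-F_0)\beta_{x,\omega}\big|\le b\|F_1-F_0\|.\tag{4}$$

**Proposition 2.1.** *For every rule, $\Phi$ is a bijection of the set of sub-probabilities, and*

$$M\big(\|(F_1-F_0)_+\|\big)\le\big\|(\Phi(F_1)-\Phi(F_0))_+\big\|.$$

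*In particular, $\Phi^{-1}$ is order preserving. Under (H1), it is $a^{-1}$-Lipschitz for $\|\cdot\|$.*

## 3. Weighted estimators

### 3.1. Estimation strategy

If $W_F$ were known, the weights $1/W_F(Z_i)$ would remove the bias. We use their self-consistent version,

$$\hat F_n=\Phi^{-1}(\hat G_n)=\frac1n\sum_{i=1}^n\hat w_i\,\delta_{Z_i},\qquad \hat w_i=\frac1{W_{\hat F_n}(Z_i)}.\tag{5}$$

This is the nonparametric maximum likelihood estimator. The proof of Proposition 2.1 shows that it is the increasing limit of the iteration $F^{(0)}=0$, $F^{(j+1)}=\hat G_n/W_{F^{(j)}}$. In the pile-up model without ties, the weight of the $i$-th order statistic is the average of $w$ over $[(i-1)/n,i/n]$. So (5) is the counterpart of the L-statistic of Comte and Rebafka.

### 3.2. Model selection

Suppose that $F$ has a density $f$ with respect to a $\sigma$-finite measure $\lambda$. Let $(e_j)_{j\ge1}$ be orthonormal in $\mathbb L^2(\lambda)$, with $\|e_j\|_\infty^2\le c_0$. Let $f_D$ be the projection of $f$ on $S_D=\mathrm{Span}(e_1,\dots,e_D)$. Following the penalization method of Barron et al. (1999), set

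$$\hat f_D=\sum_{j\le D}(\hat F_ne_j)\,e_j,\qquad \mathrm{pen}(D)=32c_0V\frac Dn,\qquad \hat D=\arg\min_{1\le D\le\sqrt n}\big\{\mathrm{pen}(D)-\|\hat f_D\|_2^2\big\}.$$

The penalty does not depend on the rule.

## 4. Theoretical results

### 4.1. The information inequality

Let $F$ be a probability. Denote by $Y_{[k]}$ the winner among $k$ draws from $F$, and by $Y^x_{[k]}$ the winner after a candidate with value $x$ has joined them. Under (H1), define for bounded $\phi$

$$L_F\phi(x)=a\,\phi(x)+\sum_{k\ge1}(k+1)\,\mathbb P(N=k+1)\,\mathbb E\big[\phi(Y^x_{[k]})-\phi(Y_{[k]})\big].\tag{6}$$

Along a segment of probabilities $F_t=F_0+t\nu$, exchangeability and $\nu(\mathcal X)=0$ give

$$\frac d{dt}\Phi(F_t)\phi=\nu(L_{F_t}\phi).\tag{7}$$

Thus the influence function for estimating $F\psi$ is, after centring, the solution $\phi$ of $L_F\phi=\psi$. The next result bounds its variance.

**Proposition 4.1.** *Assume (H2) and let $\mathcal X$ be finite. For every rule, every probability $F$ and every function $\phi$,*

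$$\mathrm{Var}_{\Phi(F)}(\phi)\le V\,\|L_F\phi\|_\infty^2.$$

The constant does not depend on $F$ or on the size of $\mathcal X$. The bound can therefore be integrated and extended to general spaces.

**Theorem 4.1.** *Assume (H2). For every space, every rule and all probabilities $F_0,F_1$,*

$$\|F_0-F_1\|\le2\sqrt V\;\alpha\big(\Phi(F_0),\Phi(F_1)\big).\tag{8}$$

### 4.2. Linear functionals

The estimated weights approach the ideal ones at the parametric rate.

**Proposition 4.2.** *Under (H1), there is a constant $C$ depending only on $a,b,d$ such that*

$$\mathbb E\big|\hat w_i-1/W_F(Z_i)\big|^4\le C/n^2,\qquad i=1,\dots,n.$$

**Theorem 4.2.** *Assume (H2) and let $c_w=b/a^3$. For every space, every rule, every $F$, every measurable $\psi$ with $\|\psi\|_\infty\le1$ and every $n\geq 1$,*

$$\mathbb E\big(\hat F_n\psi-F\psi\big)^2\le\frac{n+1}{n^2}\Big(\sqrt V+\frac{4c_w}n\Big)^2+\frac{64c_w^2}{n^2}=\frac Vn+O(n^{-2}).$$

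### 4.3. A fixed number of competitors

Under (H3) the weights may be unbounded and $\int_0^1du/M'(u)$ is infinite. We approach this case by binomial counts with $p$ close to one. The sharp dependence of (8) on $p$ then determines the rate.

**Theorem 4.3.** *Assume (H3). The following holds for every space and every rule.*

*(i) For all probabilities $F_0,F_1$,*

$$\|F_0-F_1\|\le4\,\alpha\big(\Phi(F_0),\Phi(F_1)\big)^{2/K}.$$

*(ii) There is a constant $C_K$ depending only on $K$ such that, for every $F$, $\|\psi\|_\infty\le1$ and $n\ge2$,*

$$\mathbb E\big(\hat F_n\psi-F\psi\big)^2\le C_K\Big(\frac{\log n}n\Big)^{2/K}.$$

The estimator is still (5), without trimming or tuning.

### 4.4. Projection estimators

The oracle inequality of Comte and Rebafka (2016, Theorem 4.3) extends to all rules, with the same factor $\|w\|_2^2$ in the penalty.

**Theorem 4.4.** *Assume (H1) and that $f$ is bounded. For every rule,*

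$$\mathbb E\|\hat f_{\hat D}-f\|_2^2\le\min_{1\le D\le\sqrt n}\big\{3\|f-f_D\|_2^2+4\,\mathrm{pen}(D)\big\}+\frac Cn,$$

*where $C$ depends only on the law of $N$, on $c_0$ and on $\|f\|_\infty$.*

## 5. Examples and optimality

For a rule $r$, define

$$\mathcal R_n(r)=\sup_{\|\psi\|_\infty\le1}\ \inf_{T_n}\ \sup_F\ \mathbb E(T_n-F\psi)^2,$$

where $T_n$ ranges over all estimators.

### 5.1. Pile-up model

Let $r_0(y,\xi,\theta)=y$ on $[0,1]$. Up to a reflection, this is the pile-up model.

**Proposition 5.1.** *Under (H2), the constant in (8) is optimal for $r_0$, and*

$$\lim_{n\to\infty}n\,\mathcal R_n(r_0)=\lim_{n\to\infty}n\sup_{\mathcal X,r}\mathcal R_n(r)=V.$$

*Under (H3), the exponent in Theorem 4.3(i) is optimal for $r_0$, and $\mathcal R_n(r_0)\ge(2n)^{-2/K}/8$.*

The lower bounds are elementary. The content of the statement is that no other rule is harder. Under (H3) a logarithmic gap remains, and we do not know whether it is needed.

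### 5.2. Two opposite rankings

Let $\mathcal X=\{0,1\}$, and let a hidden fair coin decide, in each competition, which value is preferred. Write $F_q$ for the law with $F_q(\{1\})=q$.

**Proposition 5.2.** *Under (H1), for this rule,*

$$\lim_{q\to1/2}\frac{\|F_q-F_{1/2}\|}{2\alpha(\Phi(F_q),\Phi(F_{1/2}))}=\frac1{M'(1/2)}.$$

*The limit equals $\sqrt V$ in the Poisson case. It exceeds $\sqrt V$, so that (8) fails, whenever $\log M'$ is strictly convex. This includes every zero-truncated Poisson mixture whose mixing law on $(0,\infty)$ is non-degenerate and has finite variance.*

For Poisson counts, the information bound for $2q-1$ at $q=1/2$ is therefore $(2\sinh(\mu/2)/\mu)^2$. If the coin were revealed, it would be $(4\sinh(\mu/4)/\mu)^2$. Hiding the ranking costs a factor exponential in $\mu$ for this parameter, and brings it exactly to the bound of Theorem 4.1.

With overdispersed counts the loss goes beyond that bound. For the geometric law with $\mathbb P(N=1)=a$, we have $V\le1/a$, whereas $M'(1/2)^{-2}=(1+a)^4/(16a^2)$.

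## 6. Appendix

### 6.1. Proof of Proposition 2.1

Let $A$ be a positive set in a Hahn decomposition of $F_1-F_0$. Put $F_*=F_0\wedge F_1$ and $\delta=\|(F_1-F_0)_+\|$. Since $F_*\le F_0$, with equality on $A$, (2) gives $\Phi(F_0)(A)\le\Phi(F_*)(A)$.

A competition under $F_1$ is obtained from one under $F_*$ by filling some empty slots with new candidates in $A$. Each slot is of this kind with probability $\delta$. If the winner was in $A$, the new winner is in $A$. With probability $M(\delta)$ all candidates are new, so there was no winner before and there is now one in $A$. Hence $\Phi(F_1)(A)\ge\Phi(F_*)(A)+M(\delta)$.

This proves the inequality, and with it injectivity and order preservation. The Lipschitz bound follows from $M(\delta)\ge a\delta$.

For surjectivity, let $G$ be a sub-probability, $F^{(0)}=0$ and $F^{(j+1)}=G/W_{F^{(j)}}$. Suppose that $\|F^{(j)}\|<1$ and $\Phi(F^{(j)})\le G$. Then $W_{F^{(j)}}\ge M'(1-\|F^{(j)}\|)>0$ and $F^{(j+1)}\ge F^{(j)}$. Any sub-probability $F$ on the segment joining these two measures satisfies

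$$\Phi(F)\le W_{F^{(j)}}F\le G.$$

The last inequality is strict in total mass unless $F=F^{(j+1)}$. As $\Phi$ maps probabilities to probabilities, it follows that $\|F^{(j+1)}\|\le1$ and $\Phi(F^{(j+1)})\le G$.

If $\|F^{(j+1)}\|=1$, then $\Phi(F^{(j+1)})=G$. If this never happens, the sequence increases to a sub-probability $F$, and monotone convergence gives $W_FF=G$. □

### 6.2. Proof of Proposition 4.1

By homogeneity, it suffices to show that $\|L_F\phi\|_\infty\le1$ implies $\mathrm{Var}(\phi)\le V$. Discard the points of zero mass. Generate a draw from $F$ as a step function of a uniform label $y\in[0,1]$, arranged so that $\phi$ is nondecreasing in $y$. We now work with labels, so $F$ is Lebesgue measure.

Fix $\Theta$. By (U), the label and the position of a candidate have a joint density $\pi(y,v)$ on $[0,1]^2$ with uniform marginals. This density is bounded, and it is constant in $y$ on the intervals of a finite partition. Call such a density *admissible*. For a bounded function $s$ with $\int s=0$, put

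$$R_y(v)=\int_v^1\pi(y,v')\,dv',\qquad B(v)=\int_0^1s(y)R_y(v)\,dy.$$

Give the labels the density $1+\varepsilon s$, keeping the definition of the positions unchanged. The label and position of the winner then have density $(1+\varepsilon s(y))M'(v-\varepsilon B(v))\pi(y,v)$. Define

$$\mathcal G_\pi(\phi)=\iint\phi(y)M'(v)\,\pi,\qquad \mathcal D_\pi(s,\phi)=\iint\phi(y)\big[s(y)M'(v)-B(v)M''(v)\big]\,\pi.$$

Averaging over $\Theta$ and using (7), we get

$$\mathbb E\,\mathcal G_\pi(\phi)=\Phi(F)\phi,\qquad \mathbb E\,\mathcal D_\pi(s,\phi)=\int s\,L_F\phi,\qquad \mathcal D_\pi(s,1)=0.\tag{9}$$

**Lemma 6.1.** *Let $M'(u)$ be proportional to $e^{\mu u}$, or to $(1-p+pu)^{K-1}$ with $0<p<1$ and a real $K>2$. Put $m=M''$ and $\rho=m'/m$. Let $\phi$ be nondecreasing and Lipschitz on $[0,1]$. There are a value $c$ of $\phi$ and a function $s$ with*

$$\int s=0,\qquad \|s\|_\infty\le e^{\rho(0)}\Big(\|\phi\|_\infty+\frac{\rho(0)}{2\rho(1)M'(1)}\Big),$$

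*such that, for every admissible $\pi$,*

$$\mathcal J:=2\mathcal D_\pi(s,\phi-c)-\mathcal G_\pi\big((\phi-c)^2\big)\ge2\|s\|_1-V.$$

We first deduce the proposition. Take uniformly bounded, nondecreasing Lipschitz functions $\phi_j\to\phi$ in $\mathbb L^1$, and let $c_j,s_j$ be given by the lemma. The $s_j$ are uniformly bounded. Replacing $\phi_j$ by $\phi$ thus changes $\mathcal J$ by $o(1)$, uniformly in $\pi$. By (9),

$$\mathrm{Var}(\phi)\le\Phi(F)\big((\phi-c_j)^2\big)\le2\int s_jL_F\phi-2\|s_j\|_1+V+o(1)\le V+o(1).$$

For $K=2$, apply the lemma with real $K_j\downarrow2$. Then $M'$ and $M''$ converge uniformly, and the $s_j$ stay bounded because $\rho(0)/\rho(1)=1/(1-p)$. The same conclusion follows. □

**Proof of Lemma 6.1.** The function $\rho$ equals $\mu$ or $(K-2)p/(1-p+pu)$, so it is positive and nonincreasing. Moreover, $\rho M'$ is a constant multiple of $m$, so that

$$m'=\rho\,m,\qquad(\rho M')'=\rho\cdot\rho M'.\tag{10}$$

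Hence $T=1/(\rho M')$ satisfies $T'=-1/M'$, and $V=T(0)-T(1)$. Put $\gamma_0=T(1)/2$.

*Step 1: construction of $s$.* Extend $\phi$ to $\mathbb R$ by constants. Given $y_0\in[0,1]$, let $c=\phi(y_0)$ and solve, for $\tau\in[0,1]$,

$$\frac{dy_+}{d\tau}=\frac{s_-}{s_++s_-},\qquad \frac{dy_-}{d\tau}=-\frac{s_+}{s_++s_-},\qquad \frac{d\gamma}{d\tau}=\frac{s_+s_-}{s_++s_-},$$

where

$$s_\pm=\tfrac12|\phi(y_\pm)-c|+\rho(1-\tau)\,\gamma,\qquad y_\pm(0)=y_0,\qquad\gamma(0)=\gamma_0.$$

The system is locally Lipschitz for $\gamma>0$, and $\gamma$ increases. The function $\bar s=\|\phi\|_\infty+\rho(0)\gamma$ dominates $s_\pm$ and satisfies $\bar s'\le\rho(0)\bar s$. So the solution exists on $[0,1]$, depends continuously on $y_0$, and $s_\pm$ obey the stated bound.

We have $y_+-y_-=\tau$. Therefore $y_-(1)<0$ if $y_0=0$, and $y_-(1)>0$ if $y_0=1$. Choose $y_0$ such that $y_-(1)=0$ and $y_+(1)=1$. Define $s(y_\pm(\tau))=\pm s_\pm(\tau)$ and $\gamma_1=\gamma(1)$.

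On each side of $y_0$, use the coordinate $t=|y-y_0|\in[0,\ell_\pm]$. Write $\phi_\pm(t)$, $u^*_\pm(t)$, $\rho_\pm(t)$, $\gamma_\pm(t)$ and $s_\pm(t)$ for the corresponding values of $|\phi-c|$, $1-\tau$, $\rho(1-\tau)$, $\gamma$ and $|s|$. The functions $\phi_\pm$ and $\rho_\pm$ are nondecreasing, $\phi_\pm(0)=0$, and

$$\gamma_\pm'=s_\pm=\tfrac12\phi_\pm+\rho_\pm\gamma_\pm,\qquad\gamma_\pm(0)=\gamma_0,\qquad\gamma_\pm(\ell_\pm)=\gamma_1.\tag{11}$$

In particular, $\int s=0$ and $\|s\|_1=2(\gamma_1-\gamma_0)$.

Let $\pi_\pm$ and $R^\pm$ denote $\pi$ and $R$ in these coordinates. Put $B_\pm(v)=\gamma_0+\int s_\pm(t)R_t^\pm(v)\,dt$, so that $B=B_+-B_-$. By (11), $\mathcal J=2(I_++I_-+X)$, where

$$I_\pm=\iint\phi_\pm(t)\big[\rho_\pm(t)\gamma_\pm(t)M'(v)-B_\pm(v)m(v)\big]\pi_\pm,$$

$$X=\iint\phi_+(t)B_-(v)m(v)\,\pi_++\iint\phi_-(t)B_+(v)m(v)\,\pi_-.$$

*Step 2: competition within one side.* We show that

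$$I_\pm\ge\int_0^{\ell_\pm}\phi_\pm(t)\,\gamma_\pm(t)\,(\rho M'-m)(u^*_\pm(t))\,dt.\tag{12}$$

Drop the sign, and write the arguments $t$ and $x$ as subscripts. We insert the labels in increasing order. Set

$$u_t(v)=v+\int_t^\ell R_x(v)\,dx\in[0,1],\qquad B_t(v)=\gamma_0+\int_0^ts_xR_x(v)\,dx,$$

$$I(t)=\int_0^t\!\!\int_0^1\phi_x\big[\rho_x\gamma_xM'(u_t(v))-B_t(v)\,m(u_t(v))\big]\pi(x,v)\,dv\,dx.$$

The function $I$ is continuous and piecewise $C^1$, with $I(0)=0$ and $I(\ell)=I_\pm$. We have $\partial_tu_t=-R_t$ and $\partial_tB_t=s_tR_t$. By the definition of $R_t$ and Fubini's theorem, $I'(t)=\int j(v)\pi(t,v)\,dv$, where

$$j(v)=\phi_t\big[\rho_t\gamma_tM'-B_tm\big]-\int_0^v\!\!\int_0^t\phi_x\big[(\rho_x\gamma_x+s_t)m-B_tm'\big]\pi(x,v')\,dx\,dv'.$$

Here $M',m,m'$ are evaluated at $u_t(v)$ outside the integral and at $u_t(v')$ inside it. Likewise, $B_t$ is evaluated at $v$ or $v'$.

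For this fixed $t$, put

$$\Delta(u)=\rho_tM'(u)-m(u),\qquad Q(v)=\gamma_t-B_t(v)=\int_0^v\!\!\int_0^ts_x\,\pi(x,v')\,dx\,dv'\ge0.$$

Since $s_t=\phi_t/2+\rho_t\gamma_t$, we obtain, with the same conventions,

$$j(v)=\gamma_t\Big\{\phi_t\Delta-\int_0^v\!\!\int_0^t\phi_x\Delta'\,\pi\Big\}+\Big\{\phi_tQm-\int_0^v\!\!\int_0^t\phi_x\big[(\rho_x\gamma_x+\tfrac12\phi_t)m+Qm'\big]\pi\Big\}.$$

We use $0\le\phi_x\le\phi_t$ and

$$\partial_vu_t(v)=1-\int_t^\ell\pi(x,v)\,dx\ge\int_0^t\pi(x,v)\,dx.$$

In the second brace, $\phi_x(\rho_x\gamma_x+\phi_t/2)\le\phi_ts_x$ and $m'\ge0$. Its integral is therefore at most

$$\phi_t\int_0^v\big(Q'm+Qm'\,\partial_vu_t\big)\,dv'=\phi_tQ(v)\,m(u_t(v)).$$

So the second brace is nonnegative.

For the first brace, note that $\Delta'(u)=m(u)\big(\rho(u_t^*)-\rho(u)\big)$ is nonpositive for $u\le u^*_t$ and nonnegative for $u\ge u_t^*$. Its integral is therefore at most

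$$\phi_t\int_0^{u_t(v)}(\Delta')_+\le\phi_t\big[\Delta(u_t(v))-\Delta(u^*_t)\big].$$

Thus $j(v)\ge\phi_t\gamma_t\Delta(u_t^*)$ for all $v$. Integration in $t$ gives (12).

We now add the two bounds (12) and return to the variable $\tau$. By (11),

$$\gamma\,(\phi_+\,dt_++\phi_-\,dt_-)=2\big[d(\gamma^2)-\rho(1-\tau)\gamma^2\,d\tau\big].$$

By (10), the product of this expression with $(\rho M'-m)(1-\tau)$ is the differential of $2(\rho M'-m)(1-\tau)\gamma^2$. Consequently,

$$I_++I_-\ge2\Big[\frac{\gamma_1^2}{T(0)}-\frac{\gamma_0^2}{T(1)}\Big]-2\big[m(0)\gamma_1^2-m(1)\gamma_0^2\big].\tag{13}$$

*Step 3: competition between the two sides.* We show that

$$X\ge2\big[m(0)\gamma_1^2-m(1)\gamma_0^2\big].\tag{14}$$

Let $\Lambda_\pm(t)=\int_0^t\rho_\pm$ and $q_\pm(v)=\int R^\pm_t(v)\,dt$, so that $q_++q_-=1-v$. The variable $u^*$ is uniformly distributed over the labels, and $\rho$ is nonincreasing. Hence the integral of $\rho(u^*)$ over any set of labels of measure $1-v$ is at least $\int_v^1\rho=\log(m(1)/m(v))$. This gives

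$$m(v)\ge m(1)\exp\big\{-\Lambda_+(q_+(v))-\Lambda_-(q_-(v))\big\},\tag{15}$$

with equality at $v=0$.

Drop the sign again. Put $k_z(t)=\frac12\int_z^te^{-\Lambda}$ for $t\ge z$, and $k_z(t)=0$ otherwise. Solving (11) gives

$$\gamma(t)=e^{\Lambda(t)}\Big[\gamma_0+\int_0^\ell k_z(t)\,d\phi(z)\Big].$$

Define

$$t_z(v)=z+\int_z^\ell R_x(v)\,dx\ \ge\ q(v),\qquad A(v)=\gamma_0+\int_0^\ell k_z(t_z(v))\,d\phi(z).$$

Then $A\geq0$, $A(1)=\gamma_0$ and $A(0)=e^{-\Lambda(\ell)}\gamma_1$. Moreover, for almost every $v$,

$$-2A'(v)=\int_0^\ell e^{-\Lambda(t_z(v))}\int_z^\ell\pi(x,v)\,dx\,d\phi(z)\le e^{-\Lambda(q(v))}\int_0^\ell\phi(x)\pi(x,v)\,dx.\tag{16}$$

If $h$ is convex on $[z,\ell]$, then $0\le R_x\le1$ and the monotonicity of $h'$ imply

$$\int_z^\ell h'(x)R_x(v)\,dx\ge h(t_z(v))-h(z).$$

The function $e^\Lambda$ is convex on $[0,\ell]$. So is $e^\Lambda k_z$ on $[z,\ell]$, since its derivative $\frac12+\Lambda'e^\Lambda k_z$ is nondecreasing. Applying the last display to these functions in $B_\pm=\gamma_0+\int\gamma'R$ yields

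$$B_\pm(v)\ge\gamma_0e^{\Lambda(q(v))}+\int_0^\ell e^{\Lambda(t_z(v))}k_z(t_z(v))\,d\phi(z)\ge e^{\Lambda(q(v))}A(v).\tag{17}$$

When (15), (16) and (17) are inserted in $X$, the exponentials cancel and

$$X\ge-2m(1)\int_0^1(A_+'A_-+A_+A_-')\,dv=2m(1)\big[A_+(0)A_-(0)-\gamma_0^2\big].$$

By the equality case of (15), this is (14).

*Step 4: conclusion.* Add (13) and (14). Since $2\gamma_0=T(1)$ and $4\gamma_1^2/T(0)\ge4\gamma_1-T(0)$,

$$\mathcal J\ge\frac{4\gamma_1^2}{T(0)}-T(1)\ge4(\gamma_1-\gamma_0)-\big(T(0)-T(1)\big)=2\|s\|_1-V.\qquad\square$$

### 6.3. Proof of Theorem 4.1

Write $G_j=\Phi(F_j)$, and first let $\mathcal X$ be finite. In (6), $Y^x_{[k]}$ is either $x$ or $Y_{[k]}$. Evaluating at a maximum and at a minimum of $\phi$ gives $\|L_F\phi\|_\infty\ge a\|\phi\|_\infty$. In particular, $L_F$ is invertible.

Since $\|F^{\otimes k}-F_0^{\otimes k}\|\le k\|F-F_0\|$, we also have

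$$\|L_F\phi-L_{F_0}\phi\|_\infty\le2b\,\|F-F_0\|\,\|\phi\|_\infty.$$

Let $\|\psi\|_\infty\le1$. Integrate (7) from $F_0$ to $F_1$ with $\phi=L_{F_0}^{-1}\psi$, and use Proposition 2.1. We obtain

$$\big|(F_1-F_0)\psi-(G_1-G_0)L_{F_0}^{-1}\psi\big|\le\frac ba\|F_1-F_0\|^2\le\frac b{a^3}\|G_1-G_0\|^2.\tag{18}$$

Let $(h_t)_{0\le t\le\alpha}$ be the unit-speed great-circle arc from $\sqrt{G_0}$ to $\sqrt{G_1}$, where $\alpha=\alpha(G_0,G_1)$. Put $F^t=\Phi^{-1}(h_t^2)$ and $\phi_t=L_{F^t}^{-1}\psi$. By (18), $t\mapsto F^t\psi$ has derivative $2\langle h_t',h_t\phi_t\rangle$. Since $\langle h_t',h_t\rangle=0$, we may centre $\phi_t$. The Cauchy–Schwarz inequality and Proposition 4.1 then bound the derivative by $2\sqrt V$. Integrating and maximizing over $\psi$ proves (8).

For a general space, let $X_1,X_2,\dots$ be i.i.d. with law $\lambda=(F_0+F_1)/2$. Put $f_j=dF_j/d\lambda\le2$, and let $F_{j,n}$ be the probability proportional to $\sum_{i\le n}f_j(X_i)\delta_{X_i}$. It is almost surely defined for large $n$.

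The law of large numbers gives $\|F_{0,n}-F_{1,n}\|\to\|F_0-F_1\|$. Together with (4) and dominated convergence, it also gives

$$\frac1n\sum_{i\le n}|W_{F_{j,n}}(X_i)-W_{F_j}(X_i)|\to0\quad\text{in probability}.$$

So the affinity of $\Phi(F_{0,n})$ and $\Phi(F_{1,n})$ converges in probability to $\int(f_0W_{F_0}f_1W_{F_1})^{1/2}d\lambda$, which is the affinity of $G_0$ and $G_1$. The inequality for finite spaces passes to the limit. □

### 6.4. Proof of Proposition 4.2

Constants depend only on $a,b,d$. Let $w_i=1/W_F(Z_i)\in[1/d,1/a]$, with average $\bar w$, and let $\check F=(n\bar w)^{-1}\sum_iw_i\delta_{Z_i}$. For $\|h\|_\infty\le1$,

$$(\check F-F)h=\frac1{n\bar w}\sum_iw_i\big(h(Z_i)-Fh\big).$$

The summands are independent, bounded and centred. So this variable has $\mathbb L^4$ norm at most $C/\sqrt n$, also conditionally on any one $Z_i$. The same holds for $\bar w-1$.

Taking $h=\beta_{Z_i,\omega}$ in (4), we get the same bound for $W_{\check F}(Z_i)-W_F(Z_i)$. By Proposition 2.1,

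$$a\|\hat F_n-\check F\|\le\|\hat G_n-\Phi(\check F)\|=\frac1n\sum_i\Big|1-\frac{W_{\check F}(Z_i)}{\bar w\,W_F(Z_i)}\Big|.$$

Hence $\|\hat F_n-\check F\|$ also has $\mathbb L^4$ norm at most $C/\sqrt n$. By (4), so has $W_{\hat F_n}(Z_i)-W_F(Z_i)$. Both terms of this difference are at least $a$, and the result follows. □

### 6.5. Proof of Theorem 4.2

Let $T_n=\hat F_n\psi$. Take $n+1$ observations, and let $T_{(i)}$ be the estimator computed without $Z_i$. Removing $Z_i$ changes $\hat G_{n+1}$ by $-(\delta_{Z_i}-\hat G_{n+1})/n$.

Apply (18) on the finite set $\{Z_1,\dots,Z_{n+1}\}$, with $F_0=\hat F_{n+1}$ and $\hat\phi=L_{F_0}^{-1}\psi$. This gives

$$T_{(i)}-T_{n+1}=-\frac1n\big(\hat\phi(Z_i)-\hat G_{n+1}\hat\phi\big)+\varepsilon_i,\qquad|\varepsilon_i|\le\frac{4c_w}{n^2}.\tag{19}$$

Proposition 4.1 applies to $\hat F_{n+1}$, so $\mathrm{Var}_{\hat G_{n+1}}(\hat\phi)\le V$ for every sample. By the Efron–Stein inequality (Section 6.9),

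$$\mathrm{Var}(T_n)\le\mathbb E\sum_{i=1}^{n+1}(T_{(i)}-T_{n+1})^2\le\frac{n+1}{n^2}\Big(\sqrt V+\frac{4c_w}n\Big)^2.$$

Averaging (19) over $i$ gives $|\mathbb ET_n-\mathbb ET_{n+1}|\le4c_w/n^2$. Proposition 4.2 shows that $\mathbb ET_n\to F\psi$. Summing the increments yields $|\mathbb ET_n-F\psi|\le8c_w/n$. □

### 6.6. Proof of Theorem 4.3

**(i)** Let $G_j=\Phi(F_j)$, $\alpha=\alpha(G_0,G_1)$ and $0<\delta<1$. Put $\tilde F_j=\Phi^{-1}((1-\delta^K)G_j)$. This measure has mass $p=1-\delta$, and $\tilde F_j\le F_j$ by Proposition 2.1. So $\|F_j-\tilde F_j\|=\delta$.

Conditionally on the presence of a winner, a competition under $\tilde F_j$ is a competition under $\tilde F_j/p$ with a zero-truncated binomial count of parameters $K,p$. Its winner has law $G_j$. For this count,

$$p^2V=(1-\delta^K)\,\frac{\delta^{2-K}-1}{K(K-2)}\le\delta^{2-K}.$$

Theorem 4.1 therefore gives $\|F_0-F_1\|\le2\delta+2\delta^{1-K/2}\alpha$. If $0<\alpha<1$, take $\delta=\alpha^{2/K}$. The cases $\alpha=0$ and $\alpha\ge1$ are immediate.

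**(ii)** Constants now depend only on $K$. Let $\delta^K=3\log n/n$. We may assume that $\delta\le1/2$, since the loss is bounded by 4. Put

$$\tilde F=\Phi^{-1}((1-\delta^K)G),\qquad W=W_{\tilde F},\qquad U=U_{\tilde F}\ge\delta.$$

By (3) and Jensen's inequality,

$$\int W^{-q/(K-1)}d\tilde F\le\int_\delta^1u^{-q}du\quad(q>0),\qquad \mathbb E\,U(x,\omega)^q\le W(x)^{q/(K-1)}\quad(0\le q\le K-1).\tag{20}$$

Let $w_i=(1-\delta^K)/W(Z_i)$ and $\check F=n^{-1}\sum_iw_i\delta_{Z_i}$. Then $\mathbb E\check F=\tilde F$, $w_i\le\delta^{1-K}$ and $\mathbb Ew_i^2\le\delta^{2-K}$. Since $n\delta^K\ge1$,

$$\mathbb E(\check F\psi-F\psi)^2\le\delta^2+\delta^{2-K}/n\le2\delta^2.\tag{21}$$

Let $\Omega=\{1-2\delta\le\|\check F\|\le1\}$. Bernstein's inequality gives $\mathbb P(\Omega^c)\le2e^{-3n\delta^K/8}\le2/n$.

On $\Omega$, let $G^\circ$ be $\Phi(\check F)$ normalized to mass one. Then $\Phi^{-1}(G^\circ)\ge\check F$, so these two measures are within $2\delta$ of each other. Put

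$$h^2=\frac1n\sum_iw_i\Big(\sqrt{W_{\check F}(Z_i)}-\sqrt{W(Z_i)}\Big)^2.$$

Thus $h$ is the $\mathbb L^2$ distance between the square roots of $\Phi(\check F)$ and $(1-\delta^K)\hat G_n$. It follows that $\sin\alpha(G^\circ,\hat G_n)\le h/\sqrt{1-\delta^K}$, whence $\alpha(G^\circ,\hat G_n)\le2h$. By part (i),

$$\|\hat F_n-\check F\|\le2\delta+4(2h)^{2/K}\quad\text{on }\Omega.\tag{22}$$

In view of (21), (22) and Jensen's inequality, it remains to prove that $\mathbb E[h^2\mathbf 1_\Omega]\le C\log n/n$.

Let $\Delta=(\check F-\tilde F)\beta_{x,\omega}$, so that $U_{\check F}=U-\Delta$. On $\Omega$, Minkowski's inequality and the mean value theorem give

$$\Big(\sqrt{W_{\check F}(x)}-\sqrt{W(x)}\Big)^2\le C\,\mathbb E_\omega\big[U^{K-3}\Delta^2+|\Delta|^{K-1}\big].$$

Condition on $Z_1=x$ and on $\omega$. The variable $\Delta$ is the sum of the terms $(w_i\beta_{x,\omega}(Z_i)-\tilde F\beta_{x,\omega})/n$. Each is bounded in absolute value by $\delta^{1-K}/n\le\delta$. The first has square at most $(1+W(x)^{-2})/n^2$. The others are independent and centred, with total variance at most

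$$\sigma^2(x,\omega)=\frac1n\int\frac{\beta_{x,\omega}(y)}{W(y)}\,\tilde F(dy)\le\delta^2.$$

By Rosenthal's inequality, their sum has an absolute moment of order $K-1$ at most $C\sigma^2\delta^{K-3}$. Since $\delta\le U$, we obtain

$$\mathbb E[h^2\mathbf 1_\Omega]\le C\int\mathbb E_\omega\Big[U^{K-3}\Big(\sigma^2+\frac{1+W^{-2}}{n^2}\Big)\Big]d\tilde F.$$

By (20), the part involving $n^{-2}$ is at most $Cn^{-2}\big(1+\int_\delta^1u^{-K-1}du\big)\le C/n$.

For the other part, (U) and (20) give, for every $y$,

$$\int\mathbb E_\omega\big[\beta_{x,\omega}(y)\,U(x,\omega)^{K-3}\big]\tilde F(dx)=\mathbb E_\omega\int_\delta^{U(y,\omega)}u^{K-3}du\le W(y)^{(K-2)/(K-1)}.$$

This part is therefore at most $Cn^{-1}\int W^{-1/(K-1)}d\tilde F\le Cn^{-1}\log(1/\delta)$, by (20) again. □

### 6.7. Proof of Theorem 4.4

We follow the model selection argument used by Comte and Rebafka, with Proposition 4.2 in place of their bound on the empirical distribution function. Let $w_i=1/W_F(Z_i)$ and

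$$\nu_n(t)=\frac1n\sum_iw_it(Z_i)-Ft,\qquad R_n(t)=\frac1n\sum_i(\hat w_i-w_i)t(Z_i).$$

Let $\chi_k$ be the supremum of $|\nu_n|$ on the unit ball of $S_k$. Let $\bar R$ be that of $|R_n|$ on the unit ball of $S_{\lfloor\sqrt n\rfloor}$. Since $\hat f_D$ minimizes $\|t\|_2^2-2\hat F_nt$ on $S_D$,

$$\|\hat f_{\hat D}-f\|_2^2\le\|f-f_D\|_2^2+\mathrm{pen}(D)-\mathrm{pen}(\hat D)+2(\nu_n+R_n)(\hat f_{\hat D}-f_D).$$

Use $2xy\le x^2/8+8y^2$ for both processes, and set $H_k^2=c_0Vk/n$. This gives

$$\|\hat f_{\hat D}-f\|_2^2\le3\|f-f_D\|_2^2+4\,\mathrm{pen}(D)+16\sum_{k\le\sqrt n}(\chi_k^2-4H_k^2)_++16\bar R^2.$$

By (3), $\mathbb Ew_i^2\le V$, so $\mathbb E\chi_k^2\le H_k^2$. Apply Talagrand's inequality with $H=H_k$, $v=\|f\|_\infty/a$ and $B=\sqrt{c_0k}/a$. It bounds the expectation of the sum by $C/n$.

Let $\Gamma$ be the empirical Gram matrix of $e_1,\dots,e_{\lfloor\sqrt n\rfloor}$. Then

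$$\bar R^2\le\|\Gamma\|_{\mathrm{op}}\;\frac1n\sum_i(\hat w_i-w_i)^2.$$

We have $\|\mathbb E\Gamma\|_{\mathrm{op}}\le d\|f\|_\infty$, and the expected squared Frobenius norm of $\Gamma-\mathbb E\Gamma$ is at most $c_0^2$. The Cauchy–Schwarz inequality and Proposition 4.2 give $\mathbb E\bar R^2\le C/n$. □

### 6.8. Proofs of Propositions 5.1 and 5.2

Assume (H2), and consider the rule $r_0$. Divide $[0,1]$ into $j$ equal cells. Choose $s_j$ with $|s_j|=1/M'$ and with integral zero on each cell. Then $\|s_j\|_1=V$, and $B_j(v)=\int_v^1s_j$ tends to zero uniformly.

If $F_t$ has density $1+ts_j$, the winner has density $(1+ts_j(v))M'(v-tB_j(v))$. This is a regular parametric model, whose Fisher information at $t=0$ is

$$\mathcal I_j=\int_0^1\Big(s_j-B_j\frac{M''}{M'}\Big)^2M'\ \longrightarrow\ V.$$

As $t\to0$, the ratio of $\|F_t-F_0\|$ to $2\alpha(\Phi(F_t),\Phi(F_0))$ tends to $V/\sqrt{\mathcal I_j}$. So the constant in (8) is optimal.

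For $\psi=\mathrm{sign}(s_j)$, the parameter $F_t\psi$ has derivative $V$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives $\liminf_nn\mathcal R_n(r_0)\ge V^2/\mathcal I_j$. Let $j\to\infty$, and use Theorem 4.2 for the upper bound.

Under (H3), let $F_0$ be the point mass at 1, and let $F_1$ move mass $\varepsilon$ to 0. Then $\Phi(F_1)(\{0\})=\varepsilon^K$. Hence $\|F_0-F_1\|=2\varepsilon$ and $\sin\alpha=\varepsilon^{K/2}$, which proves that the exponent is optimal. For $\varepsilon=(2n)^{-1/K}$, all observations equal 1 with probability at least $1/2$ under both laws. The two risks for estimating $F(\{0\})$ thus add up to at least $\varepsilon^2/4$. This proves Proposition 5.1.

For the rule of Section 5.2,

$$\Phi(F_q)(\{1\})=\tfrac12\big[M(q)+1-M(1-q)\big].$$

At $q=1/2$ this equals $1/2$ and has derivative $M'(1/2)$, so the Fisher information is $4M'(1/2)^2$. Since $\|F_q-F_{1/2}\|=2|q-1/2|$, the limit follows.

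If $\log M'$ is convex, then $M'(u)M'(1-u)\ge M'(1/2)^2$. Therefore

$$V\le\frac{\int_0^1M'(1-u)\,du}{M'(1/2)^2}=\frac1{M'(1/2)^2}.$$

There is equality in the Poisson case, and strict inequality under strict convexity. For a Poisson mixture with random parameter $\mu$, $M'(u)$ is proportional to $\mathbb E[\mu e^{-\mu(1-u)}]$. This is strictly log-convex when $\mu$ is non-degenerate. □

### 6.9. Classical inequalities

**Efron and Stein (1981).** Let $T_n$ be a symmetric square-integrable function of $n$ i.i.d. variables. Let $T_{(1)},\dots,T_{(n+1)}$ be its leave-one-out values on a sample of size $n+1$. Then $\mathrm{Var}(T_n)\le\mathbb E\min_c\sum_i(T_{(i)}-c)^2$.

**Rosenthal (1970).** For independent centred variables $X_i$ and $q\ge2$,

$$\mathbb E\Big|\sum X_i\Big|^q\le C_q\Big[\Big(\sum\mathbb EX_i^2\Big)^{q/2}+\sum\mathbb E|X_i|^q\Big].$$

**Talagrand's inequality** (Klein and Rio, 2005, in the form of Comte and Rebafka, 2016, Lemma 6.2). Let $\chi$ be the supremum of the absolute centred empirical means of $n$ i.i.d. variables over a countable class of functions. Suppose that these functions are bounded by $B$ and have variance at most $v$, and that $\mathbb E\chi\le H$. Then, for numerical constants $c_1,c_2>0$,

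$$\mathbb E(\chi^2-4H^2)_+\le c_1\Big(\frac vn\,e^{-c_2nH^2/v}+\frac{B^2}{n^2}\,e^{-c_2nH/B}\Big).$$
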